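# The cost of crossing a narrow safe passage in the δ-Lipschitz framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the δ-Lipschitz framework of Sergeyev, Candelieri, Kvasov and Perego, a Lipschitz function is measured with bounded noise, and every *measured* value must stay above a threshold. Their expansion of the safe region never violates the threshold, but it slows down where the safety margin ε is small. This paper asks how much faster such a passage can be crossed if a total probability η of a violation is accepted. The answer depends on the exponent α such that the noise falls within $v$ of its bound with probability of order $v^\alpha$. Without risk, the optimal expected number of evaluations is of order $\varepsilon^{-1-\alpha}$. For $\alpha<2$, no risk $\eta<1$ changes this order. For uniform noise and $\eta\le1/4$, the optimal cost is multiplied asymptotically by exactly $(1-\sqrt\eta)^2$. For $\alpha>2$, any positive risk makes the cost bounded as $\varepsilon\to0$, and its dependence on η is determined up to a logarithmic factor. For $\alpha=2$, which includes triangular noise, the risk enters the exponent: the cost is $\varepsilon^{-3+2\eta+O(\eta^2)+o(1)}$. All lower bounds hold for arbitrary randomized methods.

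**Keywords:** Safe global optimization; Lipschitz condition; bounded noise; lower bounds; sequential testing.

## 1 Introduction

A safe optimization method starts from a point known to be safe and enlarges the safe region by evaluating the objective function. For Lipschitz functions with bounded noise, Sergeyev, Candelieri, Kvasov and Perego [9] gave an expansion rule that is safe with certainty. In their formulation the threshold applies to the measured value, noise included. Their Fig. 6 shows the main weakness of the rule: a great many evaluations are spent near a local minimum that lies just above the unsafe level. They do not estimate this number or ask whether it can be reduced.

Most other work constrains the noise-free function. This is so for SafeOpt [10] and its extension to general noise models [11]. It is also so for LoSBO [3], which, like [9], derives certain safety from a Lipschitz constant and a noise bound. Zanette, Zhang and Kochenderfer [14, Appendix B] include the noise in the safety criterion of a Gaussian process method, which they test numerically.

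Lower bounds are known for related problems. Wang, Wagenmaker and Jamieson [12] prove one for safe best arm identification with linear responses. The cost of certified Lipschitz optimization without safety constraints is characterized in [1] and, also with Gaussian noise, by Zhao [15]. To our knowledge, the trade-off between the number of evaluations and the probability of an unsafe measurement has not been determined.

This trade-off has a feature of its own. A measurement at a slightly unsafe point is rarely a violation, and it carries information. A method can therefore step outside the certified region and hope to notice the danger before any harm is done. We show that the success of this strategy is decided by the exponent α of the noise. The results for a fixed risk $0<\eta<1$ and margin $\varepsilon\to0$ are as follows.

| Noise | Example | Cost without risk | Cost with risk η |
|---|---|---|---|
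| $\alpha<2$ | one uniform error | $\asymp\varepsilon^{-1-\alpha}$ | $\asymp\varepsilon^{-1-\alpha}$ |
| $\alpha=2$ | sum of two | $\asymp\varepsilon^{-3}$ | between $\varepsilon^{-3(1-\eta)^{2/3}+o(1)}$ and $\varepsilon^{-2-(1-\eta)^2-o(1)}$ |
| $\alpha>2$ | sum of three | $\asymp\varepsilon^{-1-\alpha}$ | bounded |

Several ingredients are classical. The value $\alpha=2$ separates regular from non-regular estimation of a shift, and the information in a small shift acquires a logarithmic factor there [7, 13]; see [5] for regression. Lemmas 1 and 4 are versions of these facts. Averaging over the position of a cone-shaped alternative is a known way to obtain Lipschitz lower bounds (see, e.g., [15]). The alarm boundary of Section 6 is a simple confidence sequence in the spirit of [2]. We use Wald's identity and the inequalities of Hoeffding and Bernstein in their standard forms [4, 6, 8].

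The paper is organized as follows. Section 2 states the problem and solves it for zero risk. Section 3 develops the lower bounds and treats $\alpha<2$. Section 4 finds the exact constant for uniform noise. Sections 5 and 6 treat $\alpha=2$ and $\alpha>2$. Section 7 gives conclusions, and the algorithms are listed in the Appendix.

## 2 The crossing problem and its analysis without risk

Let $f$ satisfy the Lipschitz condition with a known constant $L$ on an interval of length $\ell$. An evaluation at $x$ returns $g=f(x)+\xi$ with $|\xi|\le\delta$, and it is a *violation* if $g<h$. The left end of the interval is known to be safe, and the task is to add the right end to the safe region.

Divide all values by $2\delta$ and multiply all distances by $L/(2\delta)$. The interval becomes $[0,b]$ with $b=L\ell/(2\delta)$. The *margin* $m=(f-\delta-h)/(2\delta)$ is 1-Lipschitz and satisfies $m(0)\ge0$. The $n$-th evaluation, at a point $X_n$, returns
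$$Y_n=m(X_n)+W_n,\qquad W_n\in[0,1],$$
and it is a violation if $Y_n<0$.

To count evaluations we need a law for the noise. The $W_n$ are assumed independent, with a known density $p$ such that
$$p(v)=p(1-v)=v^{\alpha-1}p_0(v),\qquad 0<v\le 1/2, \tag{1}$$
where $\alpha>0$ and $p_0$ is positive and Lipschitz on $[0,1/2]$. Uniform and symmetrically truncated normal errors have $\alpha=1$. A sum of $k$ independent uniform errors has $\alpha=k$.

Let $F$ be the distribution function of $W_n$, and put $G(v)=\int_0^vF$. Then $F(v)\asymp\min(v,1)^\alpha$ for $v\geq0$. The letters $c,C$ denote positive constants that may change from line to line and never depend on ε. We take $0<\varepsilon<1$ throughout.

A point $x$ is *certified* once $Y_n-1\ge|x-X_n|$ for some $n$. This says that the minorant of [9] has reached the threshold at $x$, and it implies $m(x)\ge0$. A *method* chooses each $X_n$ from the past observations and an independent source of randomness. It stops at the first time $T\le\infty$ at which $b$ is certified.

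Let $N$ be the number of evaluations made in $[0,b)$. Evaluations at $b$ itself do not reflect the difficulty of the passage. Each of them stops the method with probability $F(m(b))$, so for $m(b)>0$,
$$\mathbb EN\le \mathbb ET\le \mathbb EN+1/F(m(b)). \tag{2}$$

**Definition 1.** A method is *η-safe* if, for every 1-Lipschitz $m$ with $m(0)\ge0$, the probability that a violation ever occurs is at most η. The *crossing cost* is
$$\mathcal C_\eta(\varepsilon)=\inf\ \sup_{m\ge\varepsilon}\ \mathbb E_mN .$$
The supremum is over 1-Lipschitz margins. The infimum is over η-safe methods that stop almost surely whenever $m\ge\varepsilon$.

A method may thus be tuned to ε, but it must remain η-safe when the passage is in fact closed.

The *reliable expansion* of [9], without its limits on repetitions, goes from a safe point $u$ to a point $v>u$ as follows. Starting at $x=u$, it evaluates at $x$ and replaces $x$ by $x+(Y-1)_+$, until $x\ge v$. It causes no violation. If it ends, then $v$ is certified and $m\ge0$ on $[u,v]$. When $m\ge\varepsilon$, its steps dominate the independent variables $(\varepsilon+W_n-1)_+\in[0,\varepsilon]$, whose mean is $G(\varepsilon)$. By Wald's identity, its expected number of evaluations is at most
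$$(v-u+\varepsilon)/G(\varepsilon). \tag{3}$$

All lower bounds compare the constant margin $m\equiv\varepsilon$ with the *cliffs*
$$m_z(x)=\min(\varepsilon,z-x),\qquad 0<z<b .$$
Denote the corresponding laws of the run by $P$ and $Q_z$. Under $Q_z$ we have $T=\infty$, since $m_z(b)<0$. Put
$$R_n=\max\{0,\ X_i+Y_i-1:\ i\le n\},$$
so that $T$ is the first $n$ with $R_n\ge b$. On the event $\{R_n<z\}$, $P$-almost surely,
$$m_z(X_i)\le\varepsilon<Y_i<1+m_z(X_i),\qquad i\le n. \tag{4}$$

**Theorem 1.** *Without risk, the reliable expansion is asymptotically optimal:*
$$b/G(\varepsilon)\le\mathcal C_0(\varepsilon)\le(b+\varepsilon)/G(\varepsilon).$$
*In particular, $\mathcal C_0(\varepsilon)\asymp\varepsilon^{-1-\alpha}$.*

*Proof.* The upper bound is (3). Consider a 0-safe method. By (4), histories with $R_n<z$ that are possible under $P$ have positive density under $Q_z$. If the event $\{R_n<z<X_{n+1}\}$ had positive $P$-probability, a violation would therefore have positive $Q_z$-probability. Letting $z$ run over the rationals gives $X_{n+1}\le R_n<b$ for all $n<T$, $P$-almost surely. Hence $N=T$ and $R_{n+1}-R_n\le(\varepsilon+W_{n+1}-1)_+$. Wald's identity gives $b\le G(\varepsilon)\mathbb E_PN$. ∎

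## 3 Lower bounds in the presence of risk

We first bound the information in one evaluation. Fix $\theta\in(0,1)$ with $\theta(\alpha-1)<1$ and $(1+\theta)(1-\alpha)<1$.

**Lemma 1.** *For all $\Delta\ge0$,*
$$\int_0^1p(v+\Delta)^{1+\theta}p(v)^{-\theta}\,dv\le e^{\psi(\Delta)},$$
*where, for a suitable constant $C$,*
$$\psi(\Delta)=\begin{cases}CF(\Delta),&\alpha<2,\\ F(\Delta)\,[\,2\theta(1+\theta)\ln_+(1/\Delta)+C\,],&\alpha=2,\\ C\min(\Delta,1)^2,&\alpha>2.\end{cases}$$

*Proof.* The integral is bounded uniformly in Δ. Indeed, for $\alpha\ge1$ the density is bounded and $p^{-\theta}$ is integrable, while for $\alpha<1$ the density is bounded below on $(0,1)$ and $p^{1+\theta}$ is integrable. So we may assume $0<\Delta\le1/8$.

The integrand vanishes for $v>1-\Delta$. By (1), the intervals $(0,\Delta)$ and $(1-2\Delta,1-\Delta)$ contribute $O(\Delta^\alpha)$.

On $I=[\Delta,1-2\Delta]$, put $\rho=\min(v,1-v)$ and $y=p(v+\Delta)/p(v)-1$. Since $|p'|\le C\rho^{\alpha-2}$ almost everywhere, we have $|y|\le C\Delta/\rho\le C$. Hence
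$$(1+y)^{1+\theta}\le1+(1+\theta)y+\tfrac12\theta(1+\theta)y^2+C|y|^3 .$$
Now $\int_Ip\le1$ and $\int_Ipy\le1-\int_Ip=O(\Delta^\alpha)$. Moreover,
$$\int_Ip\,(y^2+|y|^3)\le C\Delta^2\int_\Delta^{1/2}\rho^{\alpha-3}d\rho .$$
For $\alpha\ne2$ this is $O(\Delta^{\min(\alpha,2)})$, as required.

For $\alpha=2$, put $c_0=p_0(0)$. Then $p=c_0\rho+O(\rho^2)$, $|p'|\le c_0+O(\rho)$ and $F(\Delta)=c_0\Delta^2/2+O(\Delta^3)$. Thus
$$\int_Ipy^2\le\Delta^2\int_I\Big(\frac{c_0}{\rho}+C\Big)dv\le4F(\Delta)\ln(1/\Delta)+C\Delta^2 .$$
Finally, $\int_Ip|y|^3\le C\Delta^3\int_I\rho^{-2}\le C\Delta^2$. ∎

Fix an η-safe method with $P(T<\infty)=1$ and a point $z\in[b/4,b/2]$. Define
$$\Delta_i=(X_i-z+\varepsilon)_+,\quad d_i=(X_i-z)_+,\quad \Psi_n=\sum_{i\le n}\psi(\Delta_i),\quad H_n=\sum_{i\le n}F(d_i).$$
The sum $\Psi_n$ bounds the information collected about the cliff. The sum $H_n$ is the accumulated hazard of a violation under $Q_z$.

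**Lemma 2.** *For every stopping time $\sigma\le\infty$ and every $K\ge0$,*
$$Q_z\big(\Psi_\sigma\le K\text{ and }Y_i>\varepsilon\text{ for all }i\le\sigma\big)\le\big(e^K\,P(\sigma<T)^\theta\big)^{1/(1+\theta)} .$$

*Proof.* Let $Z_n=\prod_{i\le n}p(Y_i-\varepsilon+\Delta_i)/p(Y_i-\varepsilon)$. This is the density of $Q_z$ with respect to $P$ on histories in which all $Y_i>\varepsilon$. By Lemma 1, $Z_n^{1+\theta}e^{-\Psi_n}$, stopped at $T$, is a $P$-supermartingale.

Put $\sigma_n=\min(\sigma,n,T)$ and $B_n=\{\sigma_n<T,\ \Psi_{\sigma_n}\le K\}$. Since $T=\infty$ under $Q_z$, the probability in the lemma is at most $\mathbb E_P[Z_{\sigma_n}1_{B_n}]$. By Hölder's inequality, this is at most $(e^KP(B_n)^\theta)^{1/(1+\theta)}$. It remains to use $P(B_n)\le P(\sigma<T)+P(T>n)$ and let $n\to\infty$. ∎

For $\varepsilon\le t\le\min(b,1)/4$ and an integer $k\ge1$, let $\tau_z(t,k)$ be the time of the $k$-th evaluation in the *window* $(z-\varepsilon,z+t)$. It is infinite if there is no such evaluation. A given evaluation lies in the window for a set of $z$ of length at most $2t$. Markov's inequality therefore gives
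$$\int_{b/4}^{b/2}P\big(\tau_z(t,k)<T\big)\,dz\le\frac{2t}{k}\,\mathbb E_PN. \tag{5}$$
We shall also use
$$F(d+\varepsilon)-F(d)\le C(\varepsilon/t)^{\min(\alpha,1)}F(d),\qquad d\ge t. \tag{6}$$
For $d\le1/4$, this follows from $p\le Cd^{\alpha-1}$ on $[d,2d]$. For $d>1/4$, it follows from the Hölder continuity of $F$.

**Lemma 3.** *For $\Lambda>0$, the event $\mathcal E=\{H_\infty\le\Lambda\text{ and }Y_i>\varepsilon\text{ for all }i\le\tau_z(t,k)\}$ satisfies*
$$Q_z(\mathcal E)\ge1-\eta-\min(e^{-\Lambda},\eta/\Lambda)-kF(2t)-C\Lambda(\varepsilon/t)^{\min(\alpha,1)} .$$

*Proof.* Under $Q_z$, the $i$-th evaluation is a violation with conditional probability $F(d_i)$. Let $U_n$ be the indicator that there is no violation up to time $n$. Then $U_ne^{H_n}$ is a supermartingale, and $\mathbb E\sum_iU_{i-1}F(d_i)\le\eta$. Hence the probability that there is no violation and $H_\infty>\Lambda$ is at most $\min(e^{-\Lambda},\eta/\Lambda)$.

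It remains to exclude observations in $[0,\varepsilon]$. The conditional probability of such an observation is $F(\Delta_i)-F(d_i)$. It is zero to the left of the window, at most $F(2t)$ inside it, and bounded by (6) to its right. Sum these bounds over the indices with $i\le\tau_z(t,k)$ and $H_i\le\Lambda$. Both conditions are known before $Y_i$ is observed, so this gives the last two terms. ∎

**Theorem 2.** *If $\alpha<2$, then for every fixed $\eta\in[0,1)$,*
$$\mathcal C_\eta(\varepsilon)\asymp\varepsilon^{-1-\alpha}\qquad(\varepsilon\to0).$$

*Proof.* The upper bound follows from Theorem 1. Choose Λ with $3c_1:=1-\eta-e^{-\Lambda}>0$. Take $t=M\varepsilon$, with the constant $M$ so large that the last term in Lemma 3 is at most $c_1$. Take $k=\lfloor c_1/F(2t)\rfloor$.

For small ε we then have $Q_z(\mathcal E)\ge c_1$. On $\mathcal E$, inequality (6) gives $\Psi_{\tau_z(t,k)}\le C(kF(2t)+\Lambda)\le C$. By Lemma 2, $P(\tau_z(t,k)<T)\ge c$ for every $z\in[b/4,b/2]$. By (5), $\mathbb E_PN\ge ck/t\ge c\,\varepsilon^{-1-\alpha}$. ∎

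## 4 The exact cost for uniform noise

By Theorem 2, risk can save only a constant factor when the noise is uniform. We now find this factor.

**Theorem 3.** *Let the noise be uniform. For every $\eta\in[0,1)$,*
$$\mathcal C_\eta(\varepsilon)\ge(1-\sqrt\eta)^2\,\frac{2b}{\varepsilon^2}-\frac1\varepsilon .$$
*If $\eta\le1/4$ and $\varepsilon\le\min(b,1)/4$, then also*
$$\mathcal C_\eta(\varepsilon)\le(1-\sqrt\eta)^2\,\frac{2b}{\varepsilon^2}+\frac8\varepsilon .$$

Since $\mathcal C_0(\varepsilon)\sim2b/\varepsilon^2$, a risk of 1% saves asymptotically 19% of the evaluations, and no method saves more.

*Proof of the lower bound.* Let $S_n=(X_n-R_{n-1})_+$. A history satisfying (4) has the same density under $P$ and $Q_z$, and it contains no violation. Summing over the time of the first violation under $Q_z$, we get
$$\eta\ge\mathbb E_P\sum_{n\le T}1\{R_{n-1}<z<X_n\}\,F(X_n-z).$$
Integration over $z\in(0,b)$ gives
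$$\mathbb E_P\sum_{n\le T}G(S_n)\le\eta b .$$
The conditional mean of $R_n-R_{n-1}$ is $G((X_n-R_{n-1}+\varepsilon)_+)$. Since $R_T\ge b$,
$$\mathbb E_P\sum_{n\le T}G(S_n+\varepsilon)\ge b .$$
The function $\sqrt{2G}$ is 1-Lipschitz, because $2G\ge F^2$. Minkowski's inequality now yields
$$\sqrt{2b}\le\sqrt{2\eta b}+\varepsilon\sqrt{\mathbb E_PT}.$$
Together with (2), this proves the bound. ∎

The matching method, Algorithm 1, always evaluates a fixed distance ahead of what the data justify. Put $q=\sqrt\eta\le1/2$ and $w=\varepsilon/(1-q)$. The method first runs the reliable expansion from $0$ to $w$. It then draws a position $x$ from the density $2(w-x)/w^2$ on $[0,w]$, which is the stationary overshoot law of a renewal process with uniform steps [4]. After that it repeats the following step.

- Evaluate at $\min(x,b)$, obtaining $Y$.
- If $Y<\varepsilon$, raise an *alarm* and switch permanently to the reliable expansion from $0$ to $b$.
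- Otherwise, let $Y'\in[\varepsilon,1+\varepsilon)$ be congruent to $Y$ modulo 1, and increase $x$ by $(Y'-1+qw)_+$.

*Proof of the upper bound.* Let $m\ge\varepsilon$. Then there is no alarm, and $Y'$ is uniform on $[\varepsilon,1+\varepsilon)$. The increments of $x$ are independent, lie in $[0,w]$ and have mean $w^2/2$. By (3) and Wald's identity,
$$\mathbb EN\le\frac{2(w+\varepsilon)}{\varepsilon^2}+\frac{2(b+w)}{w^2}\le\frac{2b(1-q)^2}{\varepsilon^2}+\frac8\varepsilon .$$

Now let $m$ be any admissible margin. We bound the risk while ignoring the stop at $T$, which can only increase it. Write $x=wy$ and put
$$u(y)=\min\{1,\ q+m(\min(wy,b))/w\}.$$
This function is 1-Lipschitz. We may assume $u\ge q$ on $[0,1]$, since otherwise the initial expansion never ends.

At a position with $u(y)\ge0$, an evaluation produces a move with probability $wu(y)$, and the new position is uniform on $(y,y+u(y))$. In particular, $u\ge0$ at the new position. An alarm has probability $w(1-u(y))$, of which $w(q-u(y))_+$ is the probability of a violation.

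Discard the evaluations that produce neither a move nor an alarm. The positions then form a Markov chain, killed at the alarm, with transition density $1\{y<y'<y+u(y)\}$. The probability $V(y)$ of a violation when starting from $y$ satisfies
$$V(y)=(q-u(y))_++\int_y^{y+u(y)}V .$$
Also $V\le q$, because $(q-u)_+\le q(1-u)$ and there is at most one alarm.

If $u\ge q$ everywhere, there is no risk. Otherwise let $z=\inf\{y:u(y)<q\}\ge1$. For $0\le r\le q$, write $u(z+r)=q-r+\zeta$, where $0\le\zeta\le2r$. Since $q\le1/2$,
$$V(z+r)\le(r-\zeta)_++q\zeta+\int_r^qV(z+r')\,dr'\le r+\int_r^qV(z+r')\,dr' .$$
The function $V_*(r)=1-(1-q)e^{q-r}$ satisfies $V_*(r)=r+\int_r^qV_*$. So the supremum of $(V(z+r)-V_*(r))_+$ over $[0,q]$ is at most $q$ times itself. Hence $V(z+r)\le V_*(r)$.

The expected occupation measure of the chain has density at most 2. This follows by induction on the number of moves, since the initial density is $2(1-y)_+$ and $2(1-y)_++2\min(y,1)=2$.

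A move from $y<z$ has length at most 1 and ends before $y+u(y)\le z+q$. Therefore the first position beyond $z$ lies in $[z,z+q]$, and its density at $z+r$ is at most $2(1-r)$. No violation occurs before this position is reached. The risk is thus at most
$$\int_0^q2(1-r)V_*(r)\,dr=2q-q^2-2(1-q)e^q\big[re^{-r}\big]_0^q=q^2=\eta .\qquad∎$$

## 5 Critical noise: an exponent that depends on the risk

For $\alpha=2$, Lemma 1 suggests that one unit of hazard spent where $m=-d$ buys information proportional to $\ln(1/d)$. A fixed risk can then pay for polynomially small false alarm probabilities, and this changes the exponent of the cost.

**Theorem 4.** *If $\alpha=2$ and $0<\eta<1$, then*
$$3(1-\eta)^{2/3}\le\liminf_{\varepsilon\to0}\frac{\ln\mathcal C_\eta(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\ln\mathcal C_\eta(\varepsilon)}{\ln(1/\varepsilon)}\le2+(1-\eta)^2 .$$

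Both bounds equal $3-2\eta+O(\eta^2)$, and neither depends on $p_0$. For $\eta=0.05$ they are approximately $2.899$ and $2.903$.

*Proof of the lower bound.* Suppose that, along a sequence $\varepsilon\to0$, there are η-safe methods that stop almost surely under $P$ and satisfy $\mathbb E_PN\le\varepsilon^{-\gamma}$, where $0<\gamma<3$. Fix $\Lambda>-\ln(1-\eta)$ and numbers $\gamma/3<s_0<\dots<s_J<1$. Put
$$\lambda=\ln(1/\varepsilon),\quad t_j=\varepsilon^{s_j},\quad k_j=\lfloor t_j^{-2}/\lambda\rfloor,\quad\tau_j=\tau_z(t_j,k_j).$$
The windows shrink and the $k_j$ grow, so $\tau_0\le\dots\le\tau_J$. Multiply (5) by $k_j/t_j$ and sum over $j$. This gives a point $z$ such that
$$P(\tau_j<T)\le C\lambda\,\varepsilon^{3s_j-\gamma},\qquad 0\le j\le J .$$

Let $\mathcal E$ be the event of Lemma 3 for $(t_J,k_J)$. Its $Q_z$-probability is at least $1-\eta-e^{-\Lambda}-o(1)$, which stays bounded away from zero. Put
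$$\kappa=(3s_0-\gamma)/2,\qquad K_j=\theta\lambda(3s_j-3s_0+\kappa).$$
By Lemma 2,
$$Q_z(\mathcal E\cap\{\Psi_{\tau_j}\le K_j\})\le(C\lambda\varepsilon^\kappa)^{\theta/(1+\theta)}\to0 .$$
Hence, for small ε, there is a run in $\mathcal E$ with $\Psi_{\tau_j}>K_j$ for all $j$.

On this run put $\omega_j=H_{\tau_j}-H_{\tau_{j-1}}$, where $\tau_{-1}=0$. Consider the evaluations with $\tau_{j-1}<i\le\tau_j$. At most $k_j$ of them lie in the $j$-th window, and these add at most $Ck_jt_j^2\lambda\le C$ to Ψ. Those to the left of the window add nothing. For the others $d_i\ge t_j$, so (6) gives
$$\psi(\Delta_i)\le(1+o(1))\,2\theta(1+\theta)\,s_j\lambda\,F(d_i).$$
Since $\sum_j\omega_j\le\Lambda$, all error terms total $o(\lambda)$ and are absorbed by $\theta\lambda\kappa$. We obtain
$$\sum_{i\le j}s_i\omega_i\ge\frac{3(s_j-s_0)}{2(1+\theta)},\qquad0\le j\le J .$$
Summation by parts against the decreasing weights $1/s_j$ yields
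$$\Lambda\ge\sum_{j=0}^J\omega_j\ge\frac3{2(1+\theta)}\sum_{j=1}^J\frac{s_j-s_{j-1}}{s_j}.$$
Refine the partition, and let $s_0\downarrow\gamma/3$, $s_J\uparrow1$, $\theta\downarrow0$ and $\Lambda\downarrow-\ln(1-\eta)$. The result is $-\ln(1-\eta)\ge\frac32\ln(3/\gamma)$, that is, $\gamma\ge3(1-\eta)^{2/3}$. ∎

The upper bound needs a test that converts hazard into information at the same rate.

**Lemma 4.** *Let $\alpha=2$, $0<s<1$, $a>0$ and $\Lambda>a/(2s)$. For all small ε there is an alarm rule, based on repeated evaluations at one point $x$, with the following properties.*

*i. If $m(x)\ge\varepsilon$, the probability that the alarm is ever raised is at most $\varepsilon^a$.*

*ii. If $-\varepsilon^s\le m(x)<0$, then with probability at least $e^{-\Lambda}$ the alarm is raised and no evaluation up to and including that moment is a violation.*

*Proof.* Choose $\Lambda'>0$ and $\kappa\in(0,1)$ with $2s(1-\kappa)^2\Lambda'>a$ and $(1+\kappa)^2\Lambda'<\Lambda$. Consider the $O(\ln(1/\varepsilon))$ numbers $\Delta=\varepsilon(1+\kappa)^i\le2\varepsilon^s$, $i\ge0$. For each of them put
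$$r=\Delta\ln(1/\Delta),\quad I=2c_0\ln(1/\Delta),\quad n=\lceil\Lambda'/F(\Delta)\rceil,$$
$$\varphi(v)=\frac1{\max(v,r)}-\frac1{\max(1-v,r)} .$$
The alarm is raised after the $n$-th evaluation if
$$\sum_{i\le n}\varphi(Y_i-\varepsilon)\ge(1-\kappa)\,n\Delta I. \tag{7}$$

All estimates below are uniform in Δ. The function φ is nonincreasing on the real line, and $|\varphi|\le1/r$. By (1),
$$\mathbb E\varphi(W)=0,\qquad\mathbb E\varphi(W)^2\le2\,\mathbb E\max(W,r)^{-2}=(1+o(1))I .$$
Since $\max(W-\Delta,r)\ge\frac12\max(W,r)$, we also have $\mathbb E\varphi(W-\Delta)^2\le CI$. Treating the two terms of φ separately and using symmetry, we get
$$\mathbb E\varphi(W-\Delta)=\mathbb E[\varphi(W-\Delta)-\varphi(W)]\ge2\Delta\,\mathbb E\big[(W+\Delta)^{-2};\,W>2r\big]=(1-o(1))\Delta I .$$
Finally, $n\Delta^2I=(4\Lambda'+o(1))\ln(1/\Delta)$.

If $m(x)\ge\varepsilon$, then $\varphi(Y_i-\varepsilon)\le\varphi(W_i)$. Since $\Delta/r\to0$, Bernstein's inequality bounds the probability of (7) by
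$$\exp\big(-(1-o(1))(1-\kappa)^2n\Delta^2I/2\big)\le\varepsilon^{2s(1-\kappa)^2\Lambda'-o(1)} .$$
A union bound over Δ proves (i).

For (ii), take the Δ with $\Delta\le\varepsilon-m(x)<(1+\kappa)\Delta$. Then $\varphi(Y_i-\varepsilon)\ge\varphi(W_i-\Delta)$. By Chebyshev's inequality, (7) fails with probability $O(1/(n\Delta^2I))=o(1)$. The first $n$ evaluations contain no violation with probability at least
$$\big(1-F((1+\kappa)\Delta)\big)^n=e^{-(1+\kappa)^2\Lambda'}+o(1).$$
This proves (ii). ∎

Fix $s_0\in((1-\eta)^2,1)$. Since $\int_{s_0}^1ds/(2s)<-\ln(1-\eta)$, we can choose $s_0<\dots<s_J=1$ and numbers $\Lambda_j$ with
$$\Lambda_j>\frac{s_{j+1}-s_j}{2s_j},\qquad\sum_{j<J}\Lambda_j\le-\ln(1-\eta).$$
Put $t_j=\varepsilon^{s_j}$. Algorithm 2 crosses $[0,b]$ at level 0, where crossing an interval at level $j$ is defined recursively.

At level $J$, the interval is crossed by the reliable expansion. At a level $j<J$, it is divided into the least number of equal cells of length at most $t_j$, which are treated from left to right. The right end of the current cell is evaluated until either $Y\ge1$ or the rule of Lemma 4, with $(s,a,\Lambda)=(s_j,\,s_{j+1}-s_j,\,\Lambda_j)$, raises an alarm. In the first case the cell is finished. In the second case it is crossed at level $j+1$.

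*Proof of the upper bound in Theorem 4.* A cell is finished only when its right end is certified. So every cell that is started has a safe left end, and at level $j$ its right end $x$ satisfies $m(x)\ge-t_j$.

If $m(x)<0$, the cell is never finished, and all later work takes place at higher levels. Thus each level tests at most one unsafe point, and these tests occur in increasing order of level. No other evaluation can be a violation. By Lemma 4(ii), the probability of no violation is at least $\prod_{j<J}e^{-\Lambda_j}\ge1-\eta$.

Now let $m\ge\varepsilon$. A test takes at most $1/F(\varepsilon)=O(\varepsilon^{-2})$ evaluations on average. At level $j$ it ends in an alarm with probability at most $t_{j+1}/t_j$. For $j<J-1$, an alarm creates at most $2t_j/t_{j+1}$ new cells. The expected number of cells of level $j$ is therefore at most $2^j\lceil b/t_0\rceil$.

By (3), the expected cost of reliable expansion per cell of level $J-1$ is at most
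$$\frac{\varepsilon}{t_{J-1}}\cdot\frac{2t_{J-1}}{G(\varepsilon)}=O(\varepsilon^{-2}).$$
Hence $\mathbb ET=O(\varepsilon^{-2-s_0})$. Letting $s_0\downarrow(1-\eta)^2$ completes the proof. ∎

## 6 Crossing at a cost independent of the margin

For $\alpha>2$, a margin $-d$ is detected in about $d^{-2}$ evaluations, while a violation takes about $d^{-\alpha}$. The remaining danger is a long stretch that is only slightly unsafe. We handle it by making the number of repetitions at each point random and heavy-tailed.

**Theorem 5.** *Let $\alpha>2$. There are constants $c,C,\eta_0>0$, depending only on $p$ and $b$, such that the following holds for $0<\eta<\eta_0$.*

*i. There is an η-safe method which, for every 1-Lipschitz $m\ge0$ with $m(b)>0$, stops almost surely and satisfies*
$$\mathbb EN\le C\,\eta^{-3/(\alpha-2)}\big(\ln(1/\eta)\big)^{(\alpha+1)/(\alpha-2)} .$$

*ii. For $\varepsilon\le\eta^{1/(\alpha-2)}$, we have $\mathcal C_\eta(\varepsilon)\ge c\,\eta^{-3/(\alpha-2)}$.*

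*In particular, $\sup_\varepsilon\mathcal C_\eta(\varepsilon)<\infty$ for every $\eta>0$.*

To define the method, fix $\beta\in(1,\alpha/2)$. For $0<d\le1/2$ and $0<t\le\min(b,1)/4$, put
$$n_t(d)=\big\lceil Ad^{-2}\ln(1/(dt))\big\rceil .$$
The constant $A$ is chosen so large that $n=n_t(d)$ always satisfies $nd^2\ge4\ln(nt^{-\alpha})$. Write $n_0=n_t(t)$. Since $\alpha/\beta>2$,
$$n_t(d)\le Cn_0\,(t/d)^{\alpha/\beta},\qquad0<d\le2t. \tag{8}$$

Algorithm 3 works in passes. A pass with step $t$ visits the points $x_i=\min(it,b)$, $1\le i\le\lceil b/t\rceil$, in order. At each $x_i<b$ it makes ν evaluations, where ν is drawn afresh with
$$\Pr(\nu\ge n)=\min\{1,(n_0/n)^\beta\}.$$
Thus $\nu\ge n_0$ and $\mathbb E\nu\le Cn_0$. At $b$ it evaluates until $b$ is certified.

The pass is interrupted by an alarm as soon as the mean of the first $n$ values at the current point is at most
$$\tfrac12-\sqrt{\ln(nt^{-\alpha})/n}.$$
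A new pass then starts from the beginning with step $t/2$. The first pass has step $t_0$, chosen below.

*Proof of Theorem 5.* (i) Suppose $m\ge0$ and $m(b)>0$. By Hoeffding's inequality, a point raises an alarm with probability at most $\sum_nt^{2\alpha}/n^2\le2t^{2\alpha}$. For small $t_0$, each pass is therefore interrupted with probability at most $1/32$. A pass makes at most $Ct^{-3}\ln(1/t)$ evaluations in $[0,b)$ on average, and halving $t$ multiplies this bound by at most 16. So the method stops almost surely, and
$$\mathbb EN\le Ct_0^{-3}\ln(1/t_0). \tag{9}$$

Now let $m$ be any admissible margin, and consider one pass. Say that a *miss* occurs at a point with $m=-d$, $0<d\le1/2$, if $n_t(d)$ evaluations are made there without an alarm. By Hoeffding's inequality and the choice of $A$, this has probability at most $t^{2\alpha}$. So the pass contains a miss with probability at most $Ct^{2\alpha-1}$.

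A point with $t\le d\le2t$ cannot be left without an alarm or a miss, because $\nu\ge n_0\ge n_t(d)$. By the Lipschitz condition and induction, every point visited up to the first miss has $m\ge-2t$.

Consider the points $x_i<b$ with $d_i:=-m(x_i)\in(0,2t]$. Let $v_i$ be the probability of reaching $x_i$ with no earlier miss, and let $\pi_i=\Pr(\nu\ge n_t(d_i))$. If $\nu\ge n_t(d_i)$, then an alarm or a miss occurs at $x_i$. Hence the events "$x_i$ is reached with no earlier miss and $\nu\ge n_t(d_i)$" are disjoint, and
$$\sum_iv_i\pi_i\le1 .$$
By (8), $\pi_i\ge c(d_i/t)^\alpha$. The probability of a violation in $[0,b)$ up to the first miss is thus at most
$$\sum_iv_iF(d_i)\,\mathbb E\nu\le Cn_0t^\alpha\sum_iv_i\pi_i\le Cn_0t^\alpha .$$
If $m(b)=-d\in[-2t,0)$, the corresponding probability at $b$ is at most $n_t(d)F(d)\le Cn_0t^\alpha$, again by (8).

Altogether, the risk of one pass is at most $Ct^{\alpha-2}\ln(1/t)$. Summing over $t=2^{-k}t_0$ gives a total risk of at most $Ct_0^{\alpha-2}\ln(1/t_0)$. This is at most η for
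$$t_0=c\,\big(\eta/\ln(1/\eta)\big)^{1/(\alpha-2)}$$
with $c$ small enough. Substituting in (9) proves (i).

(ii) Apply Lemma 3 with $t=\eta^{1/(\alpha-2)}$, $k=\lfloor t^{-2}\rfloor$ and $\Lambda=4\eta$. It gives $Q_z(\mathcal E)\ge3/4-C\eta\ge1/2$. For $d\ge t$ we have $\psi(d+\varepsilon)\le Ct^{2-\alpha}F(d)$. So on $\mathcal E$,
$$\Psi_{\tau_z(t,k)}\le Ckt^2+Ct^{2-\alpha}\Lambda\le C .$$
Lemma 2 and (5) give $\mathbb E_PN\ge ck/t\ge ct^{-3}$.

The last assertion follows from (i), since $\mathcal C_\eta$ is nonincreasing in η. ∎

The gains in Theorems 4 and 5 depend on the choice made in [9] to constrain the measured values. Suppose instead that, with probability at least $1-\eta$, every evaluated *point* must satisfy $m\ge0$. Then $Q_z(H_\infty=0)\ge1-\eta$, and the argument of Section 3 applies with $t=\varepsilon$ and $k=\lfloor1/\psi(2\varepsilon)\rfloor$. It gives a cost of at least $c\,\varepsilon^{-3}/\ln(1/\varepsilon)$ for $\alpha=2$ and at least $c\,\varepsilon^{-3}$ for $\alpha>2$.

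## 7 Conclusions

The slow progress of the reliable expansion in a narrow passage cannot be avoided when certain safety is required. When a positive risk is accepted, there are three regimes.

1. For $\alpha<2$, the reliable expansion remains optimal in order. For uniform noise and $\eta\le1/4$, the optimal cost is asymptotically $(1-\sqrt\eta)^2$ times its cost.
2. For $\alpha=2$, the exponent of the cost falls from $3$ to $3-2\eta+O(\eta^2)$.
3. For $\alpha>2$, even a passage with zero margin is crossed at finite expected cost. This cost is $\eta^{-3/(\alpha-2)}$ up to a logarithmic factor.

The exact exponent for $\alpha=2$ remains open, as do the constant for uniform noise when $\eta>1/4$ and the logarithmic factor in Theorem 5. Like [9], this paper treats only univariate functions.

## References

1. F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS (2021).
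2. D. A. Darling, H. Robbins. Confidence sequences for mean, variance, and median. Proc. Natl. Acad. Sci. USA 58 (1967).
3. C. Fiedler, J. Menn, L. Kreisköther, S. Trimpe. On safety in safe Bayesian optimization. arXiv:2403.12948 (2024).
4. W. Feller. An Introduction to Probability Theory and Its Applications, Vol. II. Wiley (1971).
5. P. Hall, I. Van Keilegom. Nonparametric "regression" when errors are positioned at end-points. Bernoulli 15, 614–633 (2009).
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963).
7. I. A. Ibragimov, R. Z. Has'minskii. Statistical Estimation: Asymptotic Theory. Springer (1981).
8. P. Massart. Concentration Inequalities and Model Selection. Springer (2007).
9. Ya. D. Sergeyev, A. Candelieri, D. E. Kvasov, R. Perego. Safe global optimization of expensive noisy black-box functions in the δ-Lipschitz framework. arXiv:1908.06010 (2019).
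10. Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML (2015).
11. A. Tokmak, T. B. Schön, D. Baumann. Safe Bayesian optimization across noise models via scenario programming. arXiv:2512.11580 (2025).
12. Z. Wang, A. Wagenmaker, K. Jamieson. Best arm identification with safety constraints. AISTATS (2022); arXiv:2111.12151.
13. M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. Ann. Math. Statist. 43 (1972); Part II, Ann. Statist. 2, 474–488 (1974).
14. A. Zanette, J. Zhang, M. J. Kochenderfer. Robust super-level set estimation using Gaussian processes. arXiv:1811.09977 (2018).
15. R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026).

## Appendix

Each algorithm stops as soon as $b$ is certified. `EXPAND(u,v)` is the reliable expansion of Section 2.

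**Algorithm 1.** Crossing under uniform noise.

```
q := sqrt(η);  w := ε/(1-q);  EXPAND(0,w)
draw x from the density 2(w-x)/w² on [0,w]
repeat
    Y := evaluation at min(x,b)
    if Y < ε then EXPAND(0,b) and stop
    Y' := ε + fractional part of (Y-ε)
    x := x + max(0, Y'-1+qw)
```

**Algorithm 2.** Crossing for $\alpha=2$. Call `CROSS(0,0,b)`.

```
CROSS(j,u,v):
    if j = J then EXPAND(u,v) and return
    split [u,v] into ceil((v-u)/t_j) equal cells
    for each cell [x',x], from left to right
        evaluate at x until Y ≥ 1 or the level-j rule (7) raises an alarm
        if the last value is below 1 then CROSS(j+1,x',x)
```

**Algorithm 3.** Crossing for $\alpha>2$.

```
t := t_0
PASS: for i = 1,...,ceil(b/t)
    x := min(i·t, b)
    if x < b then draw ν as in Section 6 else ν := ∞
    for n = 1,...,ν
        evaluate at x
        if the mean of these n values ≤ 1/2 - sqrt(ln(n·t^(-α))/n)
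            then t := t/2 and go to PASS
```
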